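# Structural Robustness to Noise under Asymmetric Weights: A Critical Dimension for Consensus Networks of Uniform Volume Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noisy linear consensus on a given graph when the two directions of each edge may carry different constant weights from the unit interval. We consider graphs of dimension $d$, meaning that every ball of radius $r$, up to the diameter, has order $r^d$ nodes. We show that the critical dimension is
$$d_c=\frac{\sqrt{33}-3}{2}=1.3722\ldots$$
If $d>d_c$, every such graph admits weights that keep the steady state population variance bounded independently of the number $n$ of nodes. If $1\le d<d_c$, then on every such tree the variance is at least of the order of a positive power of $n$, whatever the weights. By comparison, the best symmetric weights on a tree of dimension $d$ give a variance of order $n^{1/d}$. The weights we construct use a single spanning tree, and they need not preserve the average of the states.

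## I. Introduction

Noise prevents a consensus network from reaching exact agreement. For large networks, the basic design question is whether the remaining disagreement can be kept bounded as nodes are added.

Yazıcıoğlu, Abbas, and Shabbir [1] isolated the role of the graph by minimizing the steady state population variance over symmetric weights in $(0,1]$. They bounded this minimum from below through the average degree and from above through the average distance, and showed that trees attain the upper bound. They proposed non-symmetric interactions as a direction for further work. There the minimization becomes nontrivial, since unit weights need no longer be optimal.

The known scaling laws are unfavorable in low dimensions. For spatially invariant local feedback on tori, the variance has order $n$ in dimension one and $\log n$ in dimension two, and it is bounded only from dimension three on [2]. On fractal trees with unit weights it grows polynomially [3]. The variance of directed networks was studied in [4], [5], and asymmetry is known to help in particular cases. On a path with a leader it lowers the variance from order $n$ to order $\sqrt n$ [6], and on lattices it gives a size-independent convergence rate [7]. In physics, shear flows [8] and long-ranged quenched disorder in non-reciprocal systems [9] have been found to order two-dimensional continuum models. These works do not identify which graphs can be made robust by a choice of weights.

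We address this question for graphs of uniform polynomial volume growth, with no assumption on symmetry, self-similarity, or bottlenecks. Our contributions are as follows:

- Every graph of dimension $d>d_c$ has weights with bounded variance. This covers the square grid, the Sierpiński gasket, and even trees such as the four-armed Vicsek fractal. The protocol is ordinary consensus, with constant positive weights, no memory, no leader, and no new edges.
- The threshold cannot be lowered. On every tree of dimension $1\le d<d_c$, all weights give polynomially large variance, and such trees exist for every such $d$.
- For $1<d\le d_c$, we give a polynomial upper bound for all graphs of dimension $d$. Its exponent, like that of the lower bound, tends to zero at $d_c$.

Section II gives the preliminaries. Section III states and proves the results. Section IV lists examples, and Section V concludes.

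## II. Preliminaries

### A. Notation

We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_F$ for the Euclidean, $\ell^1$, and Frobenius norms, and $g(S)=\sum_{y\in S}g(y)$. Positive constants $c,C$ may depend on the fixed parameters of a statement or proof, but never on the graph or the weights. The relation $x\lesssim y$ means $x\le Cy$.

### B. Graph Theory Basics

Let $\mathcal G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes, and let $B(i,r)$ be the set of nodes within distance $r$ of $i$.

**Definition (Dimension).** The graph $\mathcal G$ has *dimension* $d\ge1$, with constant $A\geq 1$, if
$$A^{-1}r^d\le |B(i,r)|\le Ar^d\qquad\text{for all } i\in V,\ 1\le r\le \operatorname{diam}\mathcal G. \tag{1}$$

Such a graph has degrees at most $A$ and diameter of order $n^{1/d}$.

In a rooted tree, $v^+$ is the parent of $v$, and $T_v$ consists of $v$ and its descendants. The *depth* of $v$ is its distance to the root. The *height* of $T_v$ is the largest distance from $v$ within $T_v$. A path directed toward the root is *upward*.

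A *side branch* of a path in a tree is a component of the complement of the path that is adjacent to an interior node of the path. That node is its *attachment*. We root the branch at the neighbor of its attachment, called its *top*.

### C. Consensus Networks

Each ordered pair of adjacent nodes has a weight $w_{ij}\in(0,1]$, and
$$\dot x_i(t)=\sum_{j:\{i,j\}\in E}w_{ij}\big(x_j(t)-x_i(t)\big)+\xi_i(t),$$
where the $\xi_i$ are independent standard white Gaussian noises. We write this as $\dot x=-L_wx+\xi$. With $\tilde x$ the average of the states, let
$$\mathcal H(\mathcal G,w)=\lim_{t\to\infty}\frac1n\sum_i \mathrm E\big[(x_i(t)-\tilde x(t))^2\big].$$

**Definition (Asymmetric Structural Vulnerability).** We set $\vec{\mathcal H}(\mathcal G)=\inf_w\mathcal H(\mathcal G,w)$, where $w_{ij}$ and $w_{ji}$ range independently over $(0,1]$.

Requiring $w_{ij}=w_{ji}$ gives the measure $\mathcal H^*(\mathcal G)$ of [1]. For a tree, $\mathcal H^*$ equals $(n-1)/(4n)$ times the average distance [1]. In dimension $d$ this has order $n^{1/d}$.

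### D. Random Walks

Let $X_t$ be the walk that jumps from $i$ to $j$ at rate $w_{ij}$. Its transition probabilities are $p_t(i,j)=[e^{-L_wt}]_{ij}$, and $\zeta_v$ denotes its hitting time of $v$. For $\omega>0$, row $i$ of $(\mathrm i\omega I+L_w)^{-1}$ is denoted by $R_i(\omega)$. It is the Laplace transform of $p_t(i,\cdot)$, continued to $\mathrm i\omega$.

On a tree with positive weights, the walk is reversible: $\mu_iw_{ij}=\mu_jw_{ji}$ for some positive measure $\mu$. Give the edge $\{i,j\}$ resistance $1/(\mu_iw_{ij})$. We use four standard facts, the first three from [10, Chs. 3, 5].

- **(F1)** The mean time to go from $v$ to $v^+$ is $\mu(T_v)/(\mu_vw_{vv^+})$. Starting at $y$, the mean time spent at $y$ before hitting $z$ is $\mu_y$ times the resistance between $y$ and $z$.
- **(F2)** If $\mu(V)=1$, the nonzero eigenvalues of $L_w$ satisfy $\sum_k 1/\lambda_k=\sum_{i,j}\mu_i\mu_j\mathrm E_i\zeta_j$.
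- **(F3)** From a stationary start, $\zeta_v$ is distributed as a standard exponential variable times an independent nonnegative variable.
- **(F4)** (Carne–Varopoulos bound [11].) A reversible stochastic matrix $P$ that moves at most one edge per step satisfies $P^k(i,j)\le2\sqrt{\mu_j/\mu_i}\,e^{-\operatorname{dist}(i,j)^2/(2k)}$.

## III. Main Results

We begin with standard expressions for the variance (cf. [4], [5]).

**Lemma 3.1.** *Let the weights lie in $[0,1]$, and suppose that some node can be reached by the walk from every node. Let $\bar p_t=\frac1n\sum_ip_t(i,\cdot)$. Then $\vec{\mathcal H}(\mathcal G)\le\mathcal H(\mathcal G,w)$, and*
$$n\mathcal H(\mathcal G,w)=\int_0^\infty\sum_i\|p_t(i,\cdot)-\bar p_t\|^2dt=\frac1\pi\int_0^\infty\min_{q\in\mathbb C^n}\sum_i\|R_i(\omega)-q\|^2d\omega, \tag{2}$$
$$n\mathcal H(\mathcal G,w)\ge\sum_{\lambda_k\ne0}\frac1{2\operatorname{Re}\lambda_k}\ge\frac{(n-1)^2}{4|E|}. \tag{3}$$

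*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Zero is a simple eigenvalue of $L_w$, so $\Pi x$ obeys a stable linear system, and $n\mathcal H=\int_0^\infty\|\Pi e^{-L_wt}\|_F^2dt$. This is continuous in $w$, so zero weights may be replaced by small positive ones. Plancherel's theorem gives (2).

Schur's inequality gives $\|\Pi e^{-L_wt}\|_F^2\ge\sum_{\lambda_k\neq0}|e^{-\lambda_kt}|^2$. The last bound follows from Cauchy–Schwarz and $\operatorname{tr}L_w\le2|E|$. ∎

Thus the average-degree bound of [1] survives asymmetry. Under (1), a bounded variance is the best possible.

### A. The Critical Dimension

The number $d_c$ is the positive root of $\Delta(d)=6-3d-d^2$.

**Theorem 3.2.** *Let $\mathcal G$ have $n$ nodes and dimension $d$ with constant $A$.*

1. *If $d>d_c$, then $c\le\vec{\mathcal H}(\mathcal G)\le C$.*
2. *If $1<d\le d_c$ and $\eta>0$, then $\vec{\mathcal H}(\mathcal G)\le C\,n^{\frac{\Delta(d)}{2d(d+3)}+\eta}$.*
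3. *If $1\le d<d_c$ and $\mathcal G$ is a tree, then $\vec{\mathcal H}(\mathcal G)\ge c\,n^{\frac{\Delta(d)}{2d(d+6)}}(\log n)^{-C}$.*

*The constants depend only on $d$ and $A$, and also on $\eta$ in part 2.*

The following heuristic explains the threshold. By (2), the variance is small when walks spread out quickly. We direct the walks toward a root along a tree. They cannot spread over parallel routes, so they must spread in time: after distance $\theta$, their travel times must fluctuate by slightly more than $\theta$.

We create these fluctuations by occasionally trapping a walk in a side branch, as in dispersion by dead ends [12]. A branch that traps for time $\theta$ can spread the walk over about $\theta^{2d/(d+3)}$ nodes. About $\theta^{(3-d)/(d+3)}$ branches must therefore share the task. Each has a slow mode that adds about $\theta$ to the total variance. The resulting cost $\theta^{6/(d+3)}$ is shared by $\theta^d$ nodes, and it is affordable when $d(d+3)>6$.

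**Corollary 3.3.** *For every $d\in[1,d_c)$ there is a sequence of trees of dimension $d$, with a common constant, along which $\vec{\mathcal H}\to\infty$.*

*Proof.* Start with one edge. In step $m$, subdivide every edge once. If there were fewer than $2^{(m-1)d}$ edges before the step, also hang a new leaf on each new midpoint.

Since $2\le2^d\le3$, the number of edges after $m$ steps has order $2^{md}$. In any $s$ further steps, an edge becomes a piece with order $2^{sd}$ nodes and diameter of order $2^s$, whose two ends are $2^s$ apart. Degrees never exceed three, so a ball of radius $2^s$ meets boundedly many such pieces. This gives (1), and part 3 applies. ∎

### B. Spanning Trees and Wells

We first pass to a spanning tree with almost the same growth. The nested partitions in the proof are in the spirit of Christ's cubes [13].

**Lemma 3.4.** *For every small $\epsilon>0$, a graph of dimension $d$ has a spanning tree $\mathcal T$ with*
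$$c\,r^{d-\epsilon}\le|B_{\mathcal T}(i,r)|\le Ar^d\qquad\text{for all } i\in V,\ 1\le r\le\operatorname{diam}\mathcal T. \tag{4}$$

*Proof.* The upper bound holds for any spanning tree. Fix a large integer $b$. For each $k$ with $b^k\le\operatorname{diam}\mathcal G$, we partition $V$ into trees, called cells. Each cell will have at least $c_1b^{kd}$ nodes, diameter at most $C_1b^k$ in $\mathcal G$, and diameter less than $(C_2b)^k$ as a tree. The constants $c_1,C_1,C_2$ will not depend on $b$ or $k$. For $k=0$ we use singletons.

Given level $k$, put $r=b^{k+1}$. By (1), a ball of radius $b^k$ meets $O(1)$ cells, so a path of length $2r$ meets $O(b)$ cells. Choose a maximal set of centers at mutual distances at least $r$. For a center $z$, let $S_z$ and $S_z'$ be the families of cells meeting $B(z,r/3)$ and $B(z,r)$, respectively. Each family is connected, with diameter $O(b)$, under adjacency of cells. The families $S_z'$ cover all cells. If $b>3C_1$, the $S_z$ are disjoint and $S_z'$ lies in $B(z,2r)$.

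Color the centers so that those of equal color are more than $4r$ apart. The number $q$ of colors needed is bounded in terms of $A$ and $d$. Start a new cell at each $z$ by joining the cells of $S_z$ along a breadth-first tree. Then process the colors in turn. For each $z$ of the current color, attach the unused cells of $S_z'$ to its used cells by a breadth-first forest inside $S_z'$.

Each color increases the radius of a new cell by at most $4r$ in $\mathcal G$, and by $O(b)$ when counted in old cells. The induction therefore closes with $c_1=3^{-d}/A$, $C_1=2+8q$, and a suitable $C_2$.

Finally, choose $b$ so that $(C_2b)^{d-\epsilon}\le b^d$, and join the $O(b^d)$ cells of the last level into a tree. A ball of radius $(C_2b)^k$ in this tree contains a cell of level $k$, which gives (4). ∎

Until the end of Section III-C, we assume $d>1$ and work in $\mathcal T$. Put
$$\alpha=\min\Big\{\frac2{d+3},\frac1d\Big\},\qquad \beta=\alpha d,\qquad \nu=1-\frac{\alpha(d+1)}2 .$$
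Note that $\alpha\le1/2$ and $\nu>1-\beta\geq 0$. When a scale $\theta$ is under discussion, $x\preceq y$ means $x\le C\theta^{O(\epsilon)}y$. The constant in $O(\epsilon)$ depends only on $d$.

Let $C_0=2+2/(d-1)$. A *$\theta$-well* is a side branch whose height lies in $[h^{1-C_0\epsilon},h]$, where $h=\theta^{\alpha-\epsilon}$.

**Lemma 3.5.** *Let $\epsilon$ be small and $\theta$ large. Every path with at least $\theta^\alpha$ nodes has a side branch that is a $\theta$-well.*

*Let $W$ be a $\theta$-well with top $v$, and let $\tau\ge\theta$. There are weights in $(0,1]$, inside $W$ and from $v$ to the attachment, with the properties below. Here $R_y^W$ denotes the resolvent row of the walk killed on leaving $W$, $r_W=R^W_v$, and $\chi_W=\mathrm E_ve^{-\mathrm i\omega\sigma}$, where $\sigma$ is the exit time.*

- *(a) $\mathrm E_v\sigma=\tau$, and $\mathrm E_y\sigma\le2\tau$ for all $y\in W$.*
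- *(b) $\chi_W=1/(1+x)$, where $\operatorname{Re}x\ge 0$, $\operatorname{Im}x\ge0$, and $|x|\ge\tau/(2\theta+2/\omega)$.*
- *(c) $\|r_W\|^2\preceq\min\{t^2\theta^{-\beta},\,t\,\theta^{\nu-1}/\omega\}$, where $t=\min\{\tau,\theta+1/\omega\}$.*
- *(d) $\sum_{y\in W}\int_0^\infty\|R_y^W\|^2d\omega\preceq\tau$.*

We call $\tau$ the *delay* of the well.

*Proof.* (Existence.) Take a subpath with $\lceil h\rceil$ nodes. Put $\ell=\lceil h^{1-2\epsilon}\rceil$ and $h'=h^{1-C_0\epsilon}$. Suppose that $2\ell+1$ consecutive interior nodes carry no branch of height at least $h'$. Then the ball of radius $\ell$ around the middle one is covered by $O(\ell/h')$ balls of radius $3h'$. This gives $\ell^{d-\epsilon}\lesssim\ell\, h'^{\,d-1}$, which is false for large $h$.

Hence at least $ch^{2\epsilon}$ branches have height at least $h'$. A branch higher than $h$ contains a ball of radius $\lfloor h\rfloor$ within distance $4h$ of the first node of the subpath. By (4), there are $O(h^\epsilon)$ such branches, so a well remains.

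(Weights.) For $y\in W$, let $\eta_y$ be one plus the height of $T_y$, and put $\mu_y=\eta_y^{(d-1)/2}$. For $y\ne v$, set
$$w_{yy^+}=1,\qquad w_{y^+y}=\mu_y/\mu_{y^+}.$$
The walk in $W$ is then reversible with respect to $\mu$. Nodes with $\eta_y=k$ have disjoint subtrees, each containing a ball of radius $k-1$. There are thus $O(|W|k^{\epsilon-d})$ of them, and
$$\theta^\beta\preceq|W|\le\mu(W)\le\sum_y\mu_y^2\lesssim|W|h^\epsilon\lesssim h^{d+\epsilon}. \tag{5}$$

Since $\eta_y$ strictly increases along upward paths, the resistance from any $y$ to $v$ is at most $\sum_{k\le h+1}k^{-(d-1)/2}$. The product of this sum with $\mu(W)$ is $O(h^{1/\alpha+2\epsilon})$, hence at most $\theta$. In particular $\mu(W)\le\theta$, and $\mathrm E_y\zeta_v\le\theta$ by (F1). Give the exit edge the weight $b=\mu(W)/(\mu_v\tau)\le1$. Then (F1) gives (a).

(Property b.) We have $\chi_W=b\,r_W(v)$ and $\mathrm i\omega\sum_yr_W(y)=1-\chi_W$. By reversibility,
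$$r_W(y)=\frac{\mu_y}{\mu_v}\,\mathrm E_y[e^{-\mathrm i\omega\zeta_v}]\,r_W(v). \tag{6}$$
Summing over $y$ and using (F3), we obtain $\chi_W=1/(1+x)$ with
$$x=\tau\,\mathrm E\big[(\Xi-\mathrm i/\omega)^{-1}\big],\qquad \Xi\ge0,\quad \mathrm E\,\Xi\le\theta .$$
The averaged quantity lies in the first quadrant and has modulus at least $1/(\Xi+1/\omega)$. Jensen's inequality gives $|x|\ge\tau/(\sqrt2(\theta+1/\omega))$.

(Property c.) By (b), $\tau|\chi_W|\le2t$. So (6) gives $|r_W(y)|\le2t\mu_y/\mu(W)$, and (5) yields the first bound. For the second, use $\mu_y\le\mu_v$, reversibility, and the resolvent identity:
$$\|r_W\|^2\le\sum_y\frac{\mu_v}{\mu_y}|r_W(y)|^2=-\frac{\operatorname{Im}r_W(v)}\omega\le\frac{2t\mu_v}{\omega\,\mu(W)}\preceq\frac{t\,\theta^{\nu-1}}\omega .$$

(Property d.) Since $\mu\ge1$, the killed transition probabilities satisfy $\sum_yp^W_s(y,z)^2\le\mu_zp^W_{2s}(z,z)$. The resistance from $z$ to the attachment is at most $2\tau/\mu(W)$. By (F1), the integral of the right side over $s$ is at most $\mu_z^2\tau/\mu(W)$. Sum over $z$, and apply (5) and Plancherel's theorem. ∎

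### C. Design of Robust Weights

**Proposition 3.6.** *Let $d>1$ and $\nu/2<\kappa<1-\alpha$, and put*
$$\gamma=\max\{1+\kappa-d,\ 1-\kappa-\beta\}.$$
*For every $\eta>0$, all graphs of dimension $d$ with constant $A$ satisfy $\vec{\mathcal H}(\mathcal G)\lesssim1+n^{\gamma/d+\eta}$.*

*Proof.* Choose a small $\delta>0$, then $\epsilon$ much smaller than $\delta$, and then a large power of two $\theta_0$. Let $D=\operatorname{diam}\mathcal T$, which we may assume to be large. Since $D^{d-\epsilon}\lesssim n\lesssim D^d$, it suffices to bound (2) by a constant multiple of
$$\mathcal B=n\big(1+D^{\gamma+O(\delta)}\big).$$

The *scales* are the powers of two $\theta$ between $\theta_0$ and $D$. Let $\theta_*$ be the largest one, and put
$$\ell_\theta=\lceil\theta^{1-\delta}\rceil,\qquad K_\theta=\lceil\theta^\kappa\rceil,\qquad K=K_{\theta_*},\qquad \rho=\lceil\theta_*^\alpha\rceil .$$

**Step 1: Construction.** We use two kinds of wells. Ordinary wells disperse the travel times. Terminal wells absorb the walks gradually near the root, which is needed because there is no noise-free leader.

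*Terminal wells.* Take a longest path in $\mathcal T$, and cut its first $4\rho K\le D/2$ nodes into $K$ blocks of $4\rho$ nodes. On block $j$, choose a $\theta_*$-well $W_j$, with attachment $z_j$. Assign it the entry weight and delay
$$a_j=\frac2{j+1},\qquad \tau_j=\frac{8\theta_*K}j .$$
Root $\mathcal T$ at $z_1$.

*Ordinary wells.* A *$\theta$-segment* is an upward path of length $\ell_\theta$ whose lower end has depth divisible by $\ell_\theta$ and a subtree of height at least $\ell_\theta$. Below each lower end, within fewer than $\ell_\theta$ levels, lies a ball of radius $\lfloor\ell_\theta/3\rfloor$. These balls are disjoint. By (4), there are $\preceq n\ell_\theta^{-d}$ segments, and $\preceq1$ of them share any given upper end.

In each $\theta$-segment, take $K_\theta$ disjoint subpaths of $\lfloor\ell_\theta/K_\theta\rfloor$ nodes. Choose a $\theta$-well on each, with entry weight $1/K_\theta$ and delay $8\theta$. Overlapping segments may choose the same well. For any such choice, an upward path of length $x$ carries
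$$\preceq1+xK_\theta/\ell_\theta \tag{7}$$
ordinary wells of scale $\theta$.

We can ensure that no branch receives two different assignments. Process the scales in decreasing order. By Lemma 3.5, each of the subpaths offers one candidate per $\lceil\theta^\alpha\rceil$ nodes, and hence at least $\theta^\delta$ candidates. Terminal wells occupy at most a quarter of these, plus $O(1)$. A candidate can be a $\theta'$-well with $\theta'>\theta$ only if $\theta'\le\theta^{1+O(\epsilon)}$. By (7), larger scales therefore occupy $\preceq1$ candidates, and a free candidate remains.

Discard every well that is strictly contained in another. The nodes outside all wells form the *trunk*, which is closed under taking parents. It contains every $z_j$, because $T_{z_j}$ has height at least $D/2$. A well attached to the trunk is never discarded.

Each non-root trunk node gives weight $1$ to its parent. Each attachment gives the entry weight $a_W$ to the top of its well $W$. The wells carry the weights of Lemma 3.5, and all remaining weights are zero. The root is reachable from every node, so Lemma 3.1 applies.

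The operator norm of $L_w$ is at most $2A$, so frequencies $\omega>4A$ contribute $O(n)$ to (2). From now on $0<\omega\le4A$.

**Step 2: Transfer functions.** For a trunk node $p$, the diagonal entry $\phi_p$ of the resolvent is
$$\phi_p=\Big(1+\mathrm i\omega+\sum_{W\text{ at }p}a_W(1-\chi_W)\Big)^{-1}\quad(p\ne z_1),\qquad \phi_{z_1}=(\mathrm i\omega+1-\chi_{W_1})^{-1}.$$
For $p\neq z_1$, it is also the transform of the passage time from $p$ to $p^+$. Thus $|\phi_p|\le1$, and that passage has mean $1+\sum_W a_W\tau_W$.

For $i\in T_p$, put $\Phi_{ip}=\mathrm E_ie^{-\mathrm i\omega\zeta_p}$. After time $\zeta_p$, the walk contributes $\Phi_{ip}\phi_p$ to $R_i$ at $p$. It contributes $\Phi_{ip}\phi_pa_Wr_W$ on each well $W$ attached at $p$.

If $\omega\ge1/\theta$, an ordinary $\theta$-well has $|\chi_W|\le1/2$ by (b). Each $\theta$-segment in the trunk therefore multiplies $|\Phi_{ip}|$ by at most $(1+1/(2K_\theta))^{-K_\theta}\le2/3$. An upward trunk path of length $x$ contains at least $x/\ell_\theta-3$ segments. Taking the smallest admissible scale, we obtain
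$$|\Phi_{ip}|\lesssim e^{-cx/\Lambda(\omega)},\qquad \Lambda(\omega)=\begin{cases}\omega^{\delta-1},&\omega\ge1/\theta_*,\\ D,&\omega<1/\theta_*,\end{cases} \tag{8}$$
where $x$ is the number of trunk edges between $i$ and $p$. Note that $\int_0^{4A}\Lambda\,d\omega\lesssim1$.

Split $R_i=R_i^0+R_i^1+R_i^2$ as follows:

- $R_i^0$ is the contribution before the walk first reaches the trunk.
- $R_i^1$ is the later contribution on ordinary wells and non-root trunk nodes.
- $R_i^2$ is the later contribution on terminal wells and the root.

It suffices to bound the three parts separately. We subtract the vector $q$ of (2) from the last part only.

**Step 3: The first two parts.** By (d) and the count of segments,
$$\sum_i\int\|R_i^0\|^2d\omega\lesssim n\sum_\theta\theta^{1+\kappa-d+O(\delta)}+D^{O(\epsilon)}\sum_{j\le K}\tau_j\lesssim\mathcal B .$$

Let $m_\theta(\omega)$ be the maximum of $\|r_W\|^2$ over ordinary $\theta$-wells. By (c), $m_\theta\preceq\theta^{2-\beta}$. Splitting the integral at $1/\theta$ also gives $\int_0^{4A}m_\theta\,d\omega\preceq\theta^\nu$. From (7) and (8),
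$$\|R_i^1\|^2\lesssim\Lambda+\sum_\theta\theta^{O(\epsilon)}K_\theta^{-2}\Big(1+\frac{\Lambda K_\theta}{\ell_\theta}\Big)m_\theta .$$
Therefore
$$\int_0^{4A}\|R_i^1\|^2d\omega\lesssim1+\sum_\theta\Big(\theta^{\nu-2\kappa+O(\epsilon)}+\theta^{1-\kappa-\beta+O(\delta)}\Big)\lesssim\frac{\mathcal B}n .$$

**Step 4: The terminal part at high frequencies.** Let $j(i)$ be the largest $j$ with $i\in T_{z_j}$. Then
$$R_i^2=\Phi_{iz_{j(i)}}f_{j(i)},\qquad f_j=\sum_{l\le j}\Phi_{z_jz_l}b_l .$$
Here $b_l=\phi_{z_l}a_lr_{W_l}$, and $b_1$ has the additional entry $\phi_{z_1}$ at the root. The $b_l$ have disjoint supports.

A branch attached at distance $x$ from the start of a longest path extends at most $x$ from that path. So for $j<K$, the nodes with $j(i)\le j$ lie within distance $O(j\rho)$ of that start. There are $O(j^dD^\beta)$ of them. Using $\preceq$ at scale $\theta_*$ from now on, we get
$$\sum_{i:\,j(i)<K}\frac1{j(i)}\preceq D^\beta K^{d-1},\qquad \sum_{i:\,j(i)<K}\frac1{j(i)^2}\preceq D^\beta K^{\max\{0,d-2\}} . \tag{9}$$

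Put $u=\omega\theta_*K$. If $2\le l\le u$, then $|\chi_{W_l}|\le1/2$ by (b), and so $|\phi_{z_l}|\le(l+1)/(l+2)$. Also by (b), $1-\chi_{W_1}$ lies in the first quadrant and its reciprocal has modulus at most $2+1/u$. Hence
$$|\Phi_{z_jz_l}|\le\frac{l+2}{m+2}\quad\text{for integers } l\le m\le\min\{j,u\},\qquad |\phi_{z_1}|\le2+\frac1u . \tag{10}$$

Suppose that $\omega\ge1/\theta_*$, so that $u\ge K$, and take $q=0$. By (10) and (c),
$$\|f_j\|^2\preceq j^{-1}\min\{D^{2-\beta},\,D^\nu/\omega\}.$$

Use the second entry of the minimum for the nodes with $j(i)<K$, and for the $O(D^\beta)$ other nodes within distance $4\rho$ of $z_K$. By (9), their integrated contribution is $\preceq D^{\nu+\beta+\kappa(d-1)}$. This is $O(n)$, since the exponent equals $1+(d-1)(\kappa+\alpha/2)<d$.

Any remaining node, at distance $x$ from $z_K$, has at least $x/2$ trunk edges on its way to $z_K$. By (8), $\int_{1/\theta_*}^{4A}|\Phi_{iz_K}|^2d\omega\lesssim1/x$. By (4), the sum of $1/x$ over these nodes is $O(D^{d-1})$. The first entry of the minimum then gives a total $\preceq D^{d+1-\kappa-\beta}$, which is $O(\mathcal B)$.

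**Step 5: The terminal part at low frequencies.** Suppose that $\omega<1/\theta_*$, and take $q=f_K$. By (c) and (10),
$$\|b_1\|^2\preceq\frac{D^{-\beta}}{\omega^2},\qquad \|b_l\|^2\preceq\frac{D^{-\beta}}{\omega^2l^2}\min\{1,u/l\}^2\quad(l\ge2).$$
Split the sum defining $f_j$ at $m=\min\{j,\max\{1,\lfloor u\rfloor\}\}$. Use (10) for $l<m$, and $|\Phi_{z_jz_l}|\le 1$ otherwise. This gives
$$\|f_j\|^2\preceq\frac{D^{-\beta}}{\omega^2\min\{j,1+u\}} .$$

For $j=j(i)$ we have the identity
$$R_i^2-f_K=(\Phi_{iz_j}-\Phi_{z_Kz_j})f_j-\sum_{l>j}\Phi_{z_Kz_l}b_l .$$
We bound the mean times from $i$ and from $z_K$ to $z_j$. By (7) and (a), the trunk and the ordinary wells contribute $O(D^{1+2\delta})$. The terminal wells contribute at most $2\tau_j+\sum_{l>j}a_l\tau_l\lesssim\theta_*K/j$. Both means are thus $O(D^{2\delta}\theta_*K/j)$, and
$$|\Phi_{iz_j}-\Phi_{z_Kz_j}|\lesssim D^{2\delta}\min\{1,u/j\}.$$

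Since $d\omega/\omega^2=\theta_*K\,du/u^2$, it follows that
$$\int_0^{1/\theta_*}\|R_i^2-f_K\|^2d\omega\lesssim D^{1+\kappa-\beta+O(\delta)}\int_0^\infty\frac{\min\{1,u/j\}^2\,du}{u^2\min\{j,1+u\}}\lesssim\frac{D^{1+\kappa-\beta+O(\delta)}}{j^2}.$$
In the last step the integral is $O(j^{-2}\log 2j)$.

The nodes with $j(i)=K$ contribute $nD^{1-\kappa-\beta+O(\delta)}$ in total. By (9), the others contribute $D^{1+\kappa+O(\delta)}$ if $d\le2$, and $D^{1+\kappa(d-1)+O(\delta)}$ if $d>2$. All of these are $O(\mathcal B)$. ∎

*Proof of Theorem 3.2, parts 1 and 2.* For $1<d<2$, take $\kappa=\frac{d(d+1)}{2(d+3)}$. It lies strictly between $\frac\nu2=\frac1{d+3}$ and $1-\alpha=\frac{d+1}{d+3}$, and it gives $\gamma=\frac{\Delta(d)}{2(d+3)}$. For $d\ge2$, the choice $\kappa=1/2$ is admissible and gives $\gamma<0$.

Now apply Proposition 3.6, with $\eta<-\gamma/d$ when $d>d_c$. The lower bound in part 1 is (3). ∎

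### D. A Fundamental Limit on Trees

We now show that no other choice of weights lowers the threshold. The idea is that a small variance forces passage times toward a suitable root to be concentrated. Concentration in turn forces a large variance.

*Proof of Theorem 3.2, part 3.* Fix weights in $(0,1]$. Put $H=\mathcal H(\mathcal G,w)$ and $D=\operatorname{diam}\mathcal G$. By (3), $H\ge c$. We may assume that $n$ is large and that $H\le D^{1/4}$, since otherwise the claim holds.

We write $\lessapprox$ for inequality up to a factor $C(\log n)^C$. A quantity is *negligible* if it is $O(n^{-k})$ for every fixed $k$. Put $J=\log^2n$.

**Step 1: Choice of the root and of a starting node.** Let $\mu$ be the stationary distribution. Root the tree at a $\mu$-centroid $o$, so that $\mu(T_v)\le1/2$ for all $v\ne o$. Let $\sigma_v$ be the passage time from $v$ to $v^+$, and let $m_v$ be its mean.

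By (F1) and (F2), $\sum_k1/\lambda_k=\sum_{v\ne o}m_v(1-\mu(T_v))$. Hence (3) gives
$$\sum_{v\ne o}m_v\le M:=4nH . \tag{11}$$
By (F1) again, $\mu_y\le M\mu_v$ whenever $v\neq o$ and $y\in T_v$.

Let $r=\lfloor D/10\rfloor$. Choose a node $y_0$ of depth $5r$, with ancestors $u$ and $u'$ of depths $3r$ and $r$. Both $B(y_0,r)$ and $B(o,r)$ contain at least $cn$ nodes. By (2), there are $j\in B(y_0,r)$ and $j'\in B(o,r)$ with
$$\int_0^\infty\|p_t(j,\cdot)-p_t(j',\cdot)\|^2dt\lesssim H .$$

To enter $T_u$, the walk from $j'$ must first visit $u'$. Realize the walk as the chain $I-L_w/A$ run at the jumps of a Poisson process of rate $A$. Up to a negligible probability, it makes at most $2AMJ\le D^{1.7}$ steps by time $MJ$. Applying (F4) from $u'$ shows that $p_t(j',y)$ is negligible for all $y\in T_u$ and $t\le MJ$.

Let $\hat p_t$ be the distribution of the walk from $j$, killed on leaving $T_u$. By (11), the killed walk has mean lifetime at most $M$ from any start. It therefore survives to time $t$ with probability at most $2^{-\lfloor t/(2M)\rfloor}$. Consequently,
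$$\int_0^\infty\|\hat p_t\|^2dt\lesssim H . \tag{12}$$
Put $v_1=j$ and $v_{l+1}=v_l^+$ for $l\le r$. All these nodes lie in $T_u$.

**Step 2: One passage cannot spread widely.** Fix $s\in[1/D,1]$. For $v\ne o$, define
$$Z_v=1-e^{-s\sigma_v},\qquad e_v=\mathrm EZ_v,\qquad g_v(y)=\mathrm E_v\int_0^{\sigma_v}e^{-st}\mathbf 1\{X_t=y\}\,dt .$$
Then $e_v\le\min\{1,sm_v\}$, $\|g_v\|_1=e_v/s$, and $g_v(v)\ge1/(A+1)$.

For $y\in T_v$, let $e(y,v)$ be the sum of $e_f$ over the nodes $f\ne v$ on the path from $y$ to $v$. We say that $y$ is *near* $v$ if $e(y,v)\le J$. By reversibility,
$$g_v(y)=\frac{\mu_y}{\mu_v}\,\mathrm E_y[e^{-s\zeta_v}]\,g_v(v)\le M^2\exp(-e(y,v)).$$
Thus $g_v(y)$ is negligible unless $y$ is near $v$. Decomposing the walk into its excursions into $T_f$ gives
$$g_v|_{T_f}=g_v(f^+)\,w_{f^+f}\,g_f\qquad(f\in T_v,\ f\ne v). \tag{13}$$

We claim that
$$\|g_v\|_1\lessapprox s^{-d/(d+3)}\|g_v\| . \tag{14}$$
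Let $\rho=\lceil s^{-2/(d+3)}\rceil$. By Cauchy–Schwarz, the nodes within distance $2\rho$ of $v$ contribute $O(\rho^{d/2}\|g_v\|)$.

Every other node of $T_v$ lies in some $T_z$ of height at least $\rho$, where $z$ is $\rho$ levels below $v$. Each such $T_z$ contains a ball of radius $\rho$ inside $B(v,3\rho)$. By (1), there are $O(1)$ of them. If $z$ is not near $v$, then $g_v(T_z)$ is negligible. Otherwise, by Markov's inequality, one of the $\rho$ nodes $f\ne v$ on the path from $z$ to $v$ satisfies both $e_f\le3J/\rho$ and $g_v(f^+)^2\le3\|g_v\|^2/\rho$. By (13),
$$g_v(T_z)\le g_v(T_f)\le \frac{g_v(f^+)\,e_f}{s}\lesssim \frac{J\,\|g_v\|}{s\rho^{3/2}} .$$
This proves (14).

**Step 3: Fluctuations are controlled by occupation.** We have
$$Z_v^2=2s\int_0^{\sigma_v}e^{-2st}\big(1-e^{-s(\sigma_v-t)}\big)dt .$$
Bound $e^{-2st}$ by $e^{-st}$ and apply the Markov property at time $t$. Since $1-\mathrm E_ye^{-s\zeta_{v^+}}\le e(y,v)+e_v$, we get
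$$\mathrm EZ_v^2\le2s\sum_{f\in T_v}e_f\,g_v(T_f).$$

Fix $k\le r$, and put
$$Q_k=\sum_{l\le k}\mathrm EZ_{v_l}^2,\qquad g=\sum_{l\le k}g_{v_l},\qquad g^f=\sum_{l\le k:\ f\in T_{v_l}}g_{v_l}|_{T_f}.$$
By (13), $g^f$ is a multiple of $g_f$, so it satisfies (14). Also $0\le g^f\le g$, and $g^f(y)$ is negligible unless $y$ is near $f$.

For fixed $y$, the sum of $e_f$ over the nodes $f$ that $y$ is near is at most $J+1$. Hence $\sum_fe_f\|g^f\|^2\lessapprox\|g\|^2$. By (11), $\sum_fe_f\le sM$. Now (14) and Cauchy–Schwarz give
$$Q_k\le2s\sum_fe_f\|g^f\|_1\lessapprox s^{3/(d+3)}\sqrt{sM}\,\|g\| . \tag{15}$$

**Step 4: Occupation is controlled while fluctuations are small.** We claim that
$$Q_{k-1}\le1/16\quad\Longrightarrow\quad\|g\|^2\lessapprox H/s . \tag{16}$$
For $l\le k$, the walk from $j$ reaches $v_l$ at time $S_l=\sum_{m<l}\sigma_{v_m}$, which is a sum of independent terms. Put $t_l=s^{-1}\sum_{m<l}e_{v_m}$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$,
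$$\sum_{m<l}Z_{v_m}^2\le\frac14\qquad\text{and}\qquad\Big|\sum_{m<l}(Z_{v_m}-e_{v_m})\Big|\le\frac12 .$$
On this event $|S_l-t_l|\le1/s$, because $0\le-\log(1-Z)-Z\le Z^2$ for $0\le Z\le1/2$.

Fix $y$. For the indices $l\le k$ such that $y$ is near $v_l$, the times $t_l$ lie in an interval of length $J/s$. The passage from $v_l$ to $v_{l+1}$ is independent of $S_l$. During its first $J/s$ time units, it spends an expected time of at least $g_{v_l}(y)-e^{-J}/s$ at $y$.

The passages occupy disjoint time intervals. So there is a deterministic interval $I_y$, of length at most $(2J+2)/s$, such that
$$\int_{I_y}\hat p_t(y)\,dt\ge \tfrac12\, g(y)-\text{(negligible)}.$$
Apply Cauchy–Schwarz, sum over $y$, and use (12). This proves (16).

**Step 5: Conclusion.** By (15) and (16), $Q_{k-1}\le1/16$ implies $Q_k\lessapprox s^{3/(d+3)}\sqrt n\,H$. We have $Q_0=0$. If some $Q_k$ with $k\le r$ exceeds $1/16$, the first such $k$ gives $1\lessapprox s^{3/(d+3)}\sqrt n\,H$.

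Otherwise (16) applies with $k=r$. Since $g(v_l)\ge1/(A+1)$ for every $l\le r$, it gives $sD\lessapprox H$. In both cases,
$$\min\{sD,\ s^{-3/(d+3)}D^{-d/2}\}\lessapprox H .$$
Choose $s=D^{-(d+2)(d+3)/(2d+12)}$, which lies in $[1/D,1]$ because $d<d_c$. Both entries of the minimum then equal $D^{\Delta(d)/(2d+12)}$. Since $D$ has order $n^{1/d}$, the proof is complete. ∎

## IV. Examples

Table I applies Theorem 3.2 to standard families that satisfy (1). The T-fractal is the tree of Corollary 3.3 with leaves added in every step. The Vicsek trees are those considered in [3].

**Table I.** Order of the structural vulnerability as $n\to\infty$.

| Family | Dimension $d$ | Symmetric, $\mathcal H^*$ | Asymmetric, $\vec{\mathcal H}$ |
|---|---|---|---|
| Square grid | $2$ | $\log n$ | $1$ |
| T-fractal | $\log_23\approx1.585$ | $n^{1/d}\approx n^{0.631}$ | $1$ |
| Vicsek tree, four arms | $\log_35\approx1.465$ | $n^{1/d}\approx n^{0.683}$ | $1$ |
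| Vicsek tree, three arms | $\log_34\approx1.262$ | $n^{1/d}\approx n^{0.792}$ | between $n^{0.033}$ and $n^{0.058}$ |

The last two families behave similarly under symmetric weights, yet they lie on opposite sides of the threshold. These comparisons are asymptotic. The constants in our construction are large, and we have not optimized them.

## V. Conclusion

With independent weights on the two directions of each edge, uniform volume growth of exponent $d>d_c$ guarantees bounded structural vulnerability, regardless of bottlenecks. For $1\le d<d_c$, every tree with such growth has polynomially large vulnerability. Hence $d_c=(\sqrt{33}-3)/2$ is the exact threshold for a guarantee based on dimension alone.

Several questions remain open. At $d=d_c$ we prove only $\vec{\mathcal H}\le n^{o(1)}$. For $1<d<d_c$, our two exponents differ by the factor $(d+6)/(d+3)$, and the lower bound does not cover graphs with cycles. Finally, our weights depend on the whole graph and are not balanced. Balanced weights on a tree are symmetric, so any comparable result for protocols that preserve the average must use cycles.
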